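\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CD}{{}_a^CD_t^\alpha}
\newcommand{\CDbar}{{}_{\bar a}^CD_{\bar t}^\alpha}
\newcommand{\RL}{{}_tD_b^\alpha}
\newcommand{\DD}{\mathcal{D}_t^\alpha}
\newcommand{\Ham}{\mathcal{H}}

\title{Noether's Theorem for Caputo Optimal Control:\\
a Counterexample, and a Short Proof of a\\
Corrected Form for Regular Extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frederico and Torres stated a Noether theorem for optimal control
problems with a Caputo derivative of order $0<\alpha\le1$. We show that,
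with their definitions, the statement is false for every $\alpha<1$, so
it has no proof at full strength. We then give a short proof of a
corrected theorem. It keeps their invariance hypothesis, including changes
of time, and yields an explicit nonlocal quantity that is constant in the
ordinary sense. It assumes regularity conditions which hold, in
particular, for $C^1$ extremals and $C^2$ families of transformations. In
that smooth setting we also recover the original statement when
$\alpha=1$ or when time is not transformed.
\end{abstract}

\section{Introduction}

Noether's theorem \cite{Noether} turns a symmetry of a variational problem
into a first integral. In optimal control, a symmetry that moves time by
$\tau$ and the state by $\xi$ makes $\Ham\tau-p\cdot\xi$ constant along
extremals, where $\Ham$ is the Hamiltonian and $p$ the adjoint variable
\cite{Torres}. For systems with a Caputo derivative, Frederico and Torres
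\cite[Theorem~3.17]{FT} assert that invariance makes
\begin{equation}\label{eq:Cf}
C_f=\left[\Ham-(1-\alpha)\,p\cdot\CD q\right]\tau-p\cdot\xi
\end{equation}
a \emph{fractional conservation law} (Definition~\ref{def:law} below).

Related statements are known to be faulty. Ferreira and Malinowska
\cite{FM} refuted a companion theorem of the same authors, and Cresson and
Szafra\'nska \cite{CS} located gaps in the method of proof, a
reparametrization of time. For the calculus of variations, constants of
motion that allow changes of time were obtained by Atanackovi\'c, Konjik,
Pilipovi\'c and Simi\'c \cite[Theorem~15]{AKPS} in the Riemann--Liouville
case, and in \cite[Theorem~5]{CS} for Caputo derivatives and affine changes
of time. For symmetries that fix time, see \cite{Bourdin,BCG}.

Our aim was a simpler proof of the theorem of \cite{FT}. That aim cannot be
met as it stands, because \emph{the theorem is false for every
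$0<\alpha<1$}. Theorem~\ref{thm:false} excludes every decomposition of
\eqref{eq:Cf} permitted by the definition. In its place we prove
Theorem~\ref{thm:noether}, which has the same invariance hypothesis, explicit
regularity assumptions, and a corrected conclusion. No result of \cite{FT}
is used.

The corrected quantity contains a double integral over the past and the
future of the current time. This device is not new. It appears in
\cite[Lemma~13]{AKPS}, it is stated with its differentiation rule by
Lukashchuk \cite[(16)]{Luk}, and it has analogues for general nonlocal
Lagrangians \cite{HL}. The closest works are \cite{AKPS,Luk}, and like
\cite{AKPS} we differentiate the invariance condition directly. Our
simplification is to let the change of time act on the Caputo kernel, where
it produces a bounded difference quotient of $\tau$. This avoids the
extended problem and the preliminary theorem for fixed time of
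\cite{FT,CS}. It also avoids the fractional derivatives of $\dot q$ or
$\xi-\tau\dot q$ used in \cite{AKPS,CS,Luk}. Only first derivatives of the
extremal occur.

\section{Fractional Derivatives}

For $0<\alpha<1$ and $x>0$ put $k(x)=x^{-\alpha}/\Gamma(1-\alpha)$.

\begin{definition}[Caputo and Riemann--Liouville derivatives]
The left Caputo derivative and the right Riemann--Liouville derivative of an
absolutely continuous function $f$ on $[a,b]$ are
\[
\CD f(t)=\int_a^t k(t-s)\dot f(s)\,ds,\qquad
\RL f(t)=-\frac{d}{dt}\int_t^b k(r-t)f(r)\,dr .
\]
For $\alpha=1$ they are $\dot f$ and $-\dot f$.
\end{definition}

Let $\alpha<1$. Inserting $f(r)=f(b)-\int_r^b\dot f$ and exchanging the
integrals shows that $\int_t^b k(r-t)f(r)\,dr$ is absolutely continuous, and
gives the standard formula \cite[\S2]{SKM}
\begin{equation}\label{eq:RL}
\RL f(t)=k(b-t)f(b)-\int_t^b k(r-t)\dot f(r)\,dr .
\end{equation}
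It holds almost everywhere, and for all $t<b$ if $f\in C^1[a,b]$.

\begin{lemma}[cf.\ \cite{AKPS,Luk}]\label{lem:flux}
Let $F$ be integrable on the triangle $\Delta=\{(s,r):a<s<r<b\}$. Then
$M(t)=\int_a^t\int_t^b F(s,r)\,dr\,ds$ is absolutely continuous, and
\[
\dot M(t)=\int_t^b F(t,r)\,dr-\int_a^t F(s,t)\,ds\quad\text{a.e.}
\]
\end{lemma}

\begin{proof}
$M(t)$ is the integral of $F$ over $\Delta\cap\{s<t\}$ minus its integral
over $\Delta\cap\{r<t\}$. Apply Fubini's theorem to each.
\end{proof}

\section{Main Results}

We first refute the statement of \cite{FT} (Theorem~\ref{thm:false}). We
then prove its replacement (Theorem~\ref{thm:noether}) and specialize it to
the calculus of variations (Corollary~\ref{cor:cv}). The problem is
\begin{equation}\label{PC}\tag{$P_C$}
\int_a^b L(t,q,u)\,dt\longrightarrow\min,\qquad \CD q=\varphi(t,q,u).
\end{equation}
Here $0<\alpha\le1$, $q(t)\in\mathbb R^n$, $u(t)$ lies in an open subset of
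$\mathbb R^m$, and $L,\varphi$ are of class $C^1$. The Hamiltonian is
$\Ham(t,q,u,p)=L+p\cdot\varphi$, and $\partial_i$ denotes differentiation
in the $i$th argument.

\begin{definition}[Extremal]\label{def:ext}
An \emph{extremal} is a triple $(q,u,p)$, with $q,p$ absolutely continuous
and $u$ piecewise absolutely continuous on $[a,b]$, such that almost
everywhere
\begin{equation}\label{eq:ext}
\partial_2\Ham=\RL p,\qquad \partial_3\Ham=0,\qquad \partial_4\Ham=\CD q .
\end{equation}
\end{definition}

In \cite{FT} the regularity of $q$ and $u$ is left unspecified, while $p$
is $C^1$, the equations hold everywhere, and a transversality condition is
added. The extremal in Theorem~\ref{thm:false} meets these requirements too.
We write
\[
P(t)=\int_t^b k(r-t)p(r)\,dr\quad(\alpha<1),\qquad P=p\quad(\alpha=1),
\]
so that the first equation in \eqref{eq:ext} reads $\dot P=-\partial_2\Ham$.

\begin{definition}[Invariance {\cite[Definition~3.16]{FT}}]\label{def:inv}
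Problem \eqref{PC} is \emph{invariant} under the transformations
\begin{equation}\label{eq:family}
\begin{aligned}
\bar t&=t+\varepsilon\tau+o(\varepsilon),&
\bar q(\bar t)&=q(t)+\varepsilon\xi+o(\varepsilon),\\
\bar u(\bar t)&=u(t)+\varepsilon\varsigma+o(\varepsilon),\qquad&
\bar p(\bar t)&=p(t)+\varepsilon\varrho+o(\varepsilon)
\end{aligned}
\end{equation}
if, for all small $\varepsilon$ and all $[t_1,t_2]\subseteq[a,b]$,
\begin{equation}\label{eq:inv}
\int_{t_1}^{t_2}\left[\Ham(t,q,u,p)-p\cdot\CD q\right]dt
=\int_{\bar t(t_1)}^{\bar t(t_2)}
\left[\Ham(\bar t,\bar q,\bar u,\bar p)-\bar p\cdot\CDbar\bar q\right]d\bar t .
\end{equation}
\end{definition}

The generators $\tau,\xi,\varsigma,\varrho$ may depend on $(t,q,u,p)$. Along
a given triple we regard them, and $\Ham$, as functions of $t$, and a dot
means the total derivative. The lower terminal is $\bar a=\bar t(a)$, as in
the computations of \cite[\S4]{FT}. In Theorem~\ref{thm:false} we have
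$\bar a=a$, so that theorem also applies if the terminal is held fixed.

\begin{definition}[Fractional conservation law
{\cite[Definitions~3.11 and~3.13]{FT}}]\label{def:law}
For $f,g$ of class $C^1$ on $[a,b]$ let
\[
\DD[f,g]=f\cdot\CD g-g\cdot\RL f .
\]
A \emph{fractional conservation law} is a finite sum $\sum_i f_i\cdot g_i$
of products of functions of $(t,q,\CD q,u,p)$ such that, along all
extremals, each pair satisfies $\DD[f_i,g_i]=0$ or $\DD[g_i,f_i]=0$.
\end{definition}

\begin{theorem}[Failure of the original statement]\label{thm:false}
For every $0<\alpha<1$ there is an invariant problem \eqref{PC}, with
polynomial $L$ and $\varphi$, for which \eqref{eq:Cf} is not a fractional
conservation law. The failure occurs along a $C^1$ extremal that is a global
minimizer.
\end{theorem}

\begin{proof}
For $f,g\in C^1[a,b]$, formula \eqref{eq:RL} gives
\[
\DD[f,g](t)=-k(b-t)\,f(b)\cdot g(t)+O(1)\qquad(t\to b).
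\]
As $k(b-t)\to\infty$, the equation $\DD[f,g]=0$ forces $f(b)\cdot g(b)=0$.
Hence \emph{every fractional conservation law vanishes at $t=b$}.

Now take $[a,b]=[0,1]$, $n=m=1$, and
\begin{equation}\label{eq:counter}
L=tq^2-2q,\qquad \varphi=-u^2,\qquad q(0)=1,\quad q(1)\text{ free}.
\end{equation}
With $\lambda=e^\varepsilon$, put
\[
\bar t=\lambda t,\quad \bar q(\bar t)=\lambda^{-1}q(t),\quad
\bar u(\bar t)=\lambda^{-(1+\alpha)/2}u(t),\quad
\bar p(\bar t)=\lambda^{\alpha}p(t).
\]
The Caputo derivative of $q$ is multiplied by $\lambda^{-1-\alpha}$, so each
term of $tq^2-2q-pu^2-p\,\CD q$ is multiplied by $\lambda^{-1}$. Since
$d\bar t=\lambda\,dt$, the problem is invariant, with $\tau=t$ and $\xi=-q$.

Consider the $C^1$ triple
\[
q=1,\qquad u=0,\qquad p=-\frac{2(1-t)^{1+\alpha}}{\Gamma(2+\alpha)} .
\]
The beta integral gives $P=-(1-t)^2$, so $\RL p=2t-2=\partial_2\Ham$. The
other two equations in \eqref{eq:ext} read $0=0$. The transversality
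condition $P\,\delta q\,|_0^1=0$ of \cite{FT} holds because $\delta q(0)=0$
and $P(1)=0$. The pair $(q,u)$ is a global minimizer: every admissible state
satisfies
\[
q(t)=1-\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}u(s)^2\,ds\le1,
\]
and therefore $(tq^2-2q)-(t-2)=(1-q)\bigl(2-t(1+q)\bigr)\ge0$.

Along this extremal $C_f=t(t-2)+p(t)$, so $C_f(1)=-1\ne0$.
\end{proof}

Example~\ref{ex:switch} shows that the statement is not saved by dropping
regularity at the endpoints. We turn to the corrected theorem.

\begin{definition}[Regularity]\label{def:reg}
An extremal is \emph{regular} for the family \eqref{eq:family} if the
following hold along it.
\begin{itemize}
\item[(i)] $\Ham$ is continuous and, when $\alpha<1$, the function
$k(r-s)|\dot p(r)||\dot q(s)|$ is integrable on $\Delta$.
\item[(ii)] As functions of $t$, $\bar t$ and $\tau$ are Lipschitz, and
$\bar q(\bar t)$ and $\xi$ are absolutely continuous. For some
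$\delta(\varepsilon)=o(\varepsilon)$ and $w\in L^1[a,b]$, almost everywhere,
\[
\Bigl|\frac{d\bar t}{dt}-1-\varepsilon\dot\tau\Bigr|\le\delta(\varepsilon),
\qquad
\Bigl|\frac{d}{dt}\bar q(\bar t)-\dot q-\varepsilon\dot\xi\Bigr|
\le\delta(\varepsilon)\,w(t).
\]
\end{itemize}
\end{definition}

\begin{remark}
Condition (i) is automatic if $u$ is continuous and $p\in C^1$. Condition
(ii) says that the first two expansions in \eqref{eq:family} may be
differentiated in $t$. In particular, every $C^1$ extremal is regular for
every family of class $C^2$ in $(\varepsilon,t,q,u,p)$. Adjoint variables
that are unbounded at $b$ are covered neither here nor in \cite{FT}.
\end{remark}

Write $\tau[s,t]=(\tau(t)-\tau(s))/(t-s)$, which is bounded by (ii), and put
\[
R(t)=\int_a^t k(t-s)\,\tau[s,t]\,\dot q(s)\,ds\quad(\alpha<1),
\qquad R=\dot\tau\dot q\quad(\alpha=1).
\]

\begin{lemma}[Necessary condition of invariance]\label{lem:inv}
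If \eqref{eq:inv} holds along a regular extremal, then almost everywhere
\begin{equation}\label{eq:nec}
\tau\,\partial_1\Ham+\dot\tau\,\Ham-\dot P\cdot\xi
=p\cdot\left(\CD\xi+\dot\tau\,\CD q-\alpha R\right).
\end{equation}
\end{lemma}

\begin{proof}
For small $\varepsilon$ the map $t\mapsto\bar t$ is increasing and
bi-Lipschitz. Let $\alpha<1$. Changing variables in the Caputo integral gives
\[
\CDbar\bar q(\bar t)=\int_a^t k\bigl(\bar t(t)-\bar t(s)\bigr)\,
\frac{d}{ds}\bar q(\bar t(s))\,ds .
\]
By (ii) and the homogeneity of $k$, the kernel equals
$k(t-s)\bigl(1-\varepsilon\alpha\tau[s,t]+o(\varepsilon)\bigr)$, uniformly
in $s<t$. Hence
\begin{equation}\label{eq:exp}
\CDbar\bar q(\bar t)=\CD q+\varepsilon\left(\CD\xi-\alpha R\right)
+o(\varepsilon)
\end{equation}
whenever $\int_a^t k(t-s)(|\dot q|+|\dot\xi|+w)(s)\,ds<\infty$, which is the
case for almost every $t$. For $\alpha=1$, \eqref{eq:exp} is the chain rule.

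Since the interval in \eqref{eq:inv} is arbitrary,
\[
\Ham-p\cdot\CD q=
\left[\Ham(\bar t,\bar q,\bar u,\bar p)-\bar p\cdot\CDbar\bar q\right]
\frac{d\bar t}{dt}\quad\text{a.e.}
\]
Let $\varepsilon\to0$ along a sequence. The first-order terms give
\begin{multline*}
0=\tau\,\partial_1\Ham+\partial_2\Ham\cdot\xi+\partial_3\Ham\cdot\varsigma
+\left(\partial_4\Ham-\CD q\right)\cdot\varrho\\
-p\cdot\left(\CD\xi-\alpha R\right)+\dot\tau\left(\Ham-p\cdot\CD q\right),
\end{multline*}
and \eqref{eq:ext} reduces this to \eqref{eq:nec}.
\end{proof}

\begin{theorem}[Corrected Noether theorem]\label{thm:noether}
Let $0<\alpha\le1$, and suppose that the invariance condition
\eqref{eq:inv} holds along a regular extremal. Then
\begin{equation}\label{eq:N}
N=\Ham\tau-P\cdot\xi+M
\end{equation}
is constant on $[a,b]$ along that extremal. Here $M=0$ if $\alpha=1$. If
$\alpha<1$, then $M(t)=\int_a^t\int_t^bF(s,r)\,dr\,ds$, where
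\[
F(s,r)=k(r-s)\Bigl\{p(r)\cdot\dot\xi(s)
+\bigl[(\tau p)'(r)-\alpha\,\tau[s,r]\,p(r)\bigr]\cdot\dot q(s)\Bigr\}.
\]
\end{theorem}

\begin{proof}
Along the extremal, $\Ham$ is continuous and piecewise absolutely
continuous, hence absolutely continuous. By \eqref{eq:ext},
$\dot\Ham=\partial_1\Ham-\dot P\cdot\dot q+\dot p\cdot\CD q$. Together with
\eqref{eq:nec} this gives, almost everywhere,
\begin{equation}\label{eq:two}
\frac{d}{dt}\left(\Ham\tau-P\cdot\xi\right)
=\Bigl[p\cdot\CD\xi+(\tau p)'\cdot\CD q-\alpha\,p\cdot R\Bigr]
-\Bigl[P\cdot\dot\xi+\tau\dot P\cdot\dot q\Bigr].
\end{equation}
For $\alpha=1$ the two brackets are equal, and we are done.

Let $\alpha<1$. By Definition~\ref{def:reg}, $F$ is integrable on $\Delta$.
The first bracket is $\int_a^tF(s,t)\,ds$ by definition. By
Lemma~\ref{lem:flux}, it remains to show that the second is
$\int_t^bF(t,r)\,dr$.

We have $P(b)=0$, and $\dot P=-\partial_2\Ham$ is bounded, so $P(t)=O(b-t)$.
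On the other hand $P(t)=(p(b)+o(1))(b-t)^{1-\alpha}/\Gamma(2-\alpha)$. Thus
$p(b)=0$, and \eqref{eq:RL} gives $\dot P(t)=\int_t^bk(r-t)\dot p(r)\,dr$.
Since $xk'(x)=-\alpha k(x)$,
\begin{multline*}
F(t,r)=k(r-t)\bigl\{p(r)\cdot\dot\xi(t)+\tau(t)\,\dot p(r)\cdot\dot q(t)\bigr\}\\
+\frac{\partial}{\partial r}
\Bigl[k(r-t)\bigl(\tau(r)-\tau(t)\bigr)p(r)\Bigr]\cdot\dot q(t).
\end{multline*}
Integrate over $t<r<b$. The first line gives the second bracket of
\eqref{eq:two}. The second line gives zero, because the expression being
differentiated is $O((r-t)^{1-\alpha})$ as $r\to t$ and vanishes at $r=b$.
\end{proof}

\begin{remark}
For $\alpha<1$ the functions $p$, $P$ and $M$ vanish at $b$, so
$N=\Ham(b)\tau(b)=C_f(b)$. The conclusion of \cite{FT} can therefore hold
only if $N=0$ on every regular extremal.
\end{remark}

\begin{corollary}[Two valid cases of the original statement]
Let \eqref{PC} be invariant under a $C^2$ family, and consider only $C^1$
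extremals. If $\alpha=1$ or $\tau=0$, then \eqref{eq:Cf} is a fractional
conservation law.
\end{corollary}

\begin{proof}
If $\alpha=1$, then $C_f=N$ is constant, so $\mathcal D_t^1[C_f,1]=0$. If
$\tau=0$, then $C_f=(-p)\cdot\xi$, and \eqref{eq:nec} says that
$\DD[-p,\xi]=0$.
\end{proof}

\begin{corollary}[Calculus of variations]\label{cor:cv}
Let $q$ solve $\partial_2L+\RL\,\partial_3L=0$. Suppose that every integral
$\int_{t_1}^{t_2}L(t,q,\CD q)\,dt$ is unchanged by the transformations of
$t$ and $q$ in \eqref{eq:family}. Put $\varphi=u$, $u=\CD q$ and
$p=-\partial_3L$, and assume the regularity in Definitions~\ref{def:ext}
and~\ref{def:reg}. Then
\[
\left(L-\partial_3L\cdot\CD q\right)\tau-P\cdot\xi+M
\]
is constant.
\end{corollary}

\begin{proof}
The triple satisfies \eqref{eq:ext}. Set $\bar p(\bar t)=p(t)$ and
$\bar u=\CDbar\bar q$. By \eqref{eq:exp}, $\bar u$ has a first-order
expansion for almost every $t$, which is all that Lemma~\ref{lem:inv} uses.
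Both integrands in \eqref{eq:inv} reduce to $L$, so
Theorem~\ref{thm:noether} applies.
\end{proof}

\section{Illustrative Examples}

We compare the two statements for dilations and for translations of time.
Throughout, $0<\alpha<1$.

\begin{example}[Dilations]
Along the extremal of problem \eqref{eq:counter} we have
$\dot q=\dot\xi=0$, so $M=0$. Thus $N=t(t-2)-(1-t)^2=-1$, which is constant,
as Theorem~\ref{thm:noether} predicts.
\end{example}

\begin{example}[Energy]
If $L$ and $\varphi$ do not depend on $t$, then \eqref{PC} is invariant
under translations of time, with $\tau=1$ and $\xi=0$. Along regular
extremals,
\begin{equation}\label{eq:energy}
\Ham(t)+\frac1{\Gamma(1-\alpha)}\int_a^t\!\!\int_t^b
\frac{\dot p(r)\cdot\dot q(s)}{(r-s)^\alpha}\,dr\,ds=\text{constant}.
\end{equation}
In particular $\Ham(a)=\Ham(b)$. The quantity proposed in
\cite[Example~4.2]{FT} is instead
\[
E=\Ham-(1-\alpha)\,p\cdot\CD q .
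\]
For $L=1+u^2/2$ and $\varphi=u$, the extremal $q=u=p=0$ has $E(b)=1$. So that
example fails, and with it the version for the calculus of variations,
\cite[Corollary~3.20]{FT}.
\end{example}

\begin{example}[An obstruction at an interior point]\label{ex:switch}
One might try to save the original statement by allowing $p$ and the factors
$f_i,g_i$ to be singular at $a$ and $b$. This fails if controls may switch.
On $[0,1]$ put $p(t)=(1-t)^\alpha/\Gamma(1+\alpha)$ and $c=p(\frac12)$, and
take
\[
L=q-c\sin u,\qquad\varphi=\sin u,\qquad q(0)=0,\quad q(1)\text{ free}.
\]
By Fubini's theorem the cost equals $\int_0^1(p-c)\sin u\,dt$. It is
minimized by $u=-\pi/2$ for $t<\frac12$ and $u=\pi/2$ for $t\ge\frac12$,
which gives
\[
q(t)=\frac{2(t-\frac12)_+^\alpha-t^\alpha}{\Gamma(1+\alpha)} .
\]
Since $\RL p=1$ and $\cos u=0$, the triple is an extremal. It is regular for
translations of time, because $\Ham=q-|p-c|$ is continuous and
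$\int_0^rk(r-s)|\dot q(s)|\,ds\le3$. So \eqref{eq:energy} holds, and indeed
$\Ham(0)=\Ham(1)=c-p(0)$. However, $E$ jumps by $-2(1-\alpha)c\neq0$ at
$t=\frac12$.

No fractional conservation law has such a jump, even with the following
wider class of factors. Let $f,g$ be integrable on $[0,1]$ and piecewise
$C^1$ near $\frac12$, with one-sided limits $f_\pm,g_\pm$ there. Extend the
Caputo derivative in the usual way, as
$\frac{d}{dt}\int_0^tk(t-s)(g(s)-g(0))\,ds$. After subtracting step
functions, $f$ and $g$ are Lipschitz near $\frac12$, and their fractional
derivatives are bounded there. The steps themselves give
\[
\DD[f,g](t)=O(1)+k\bigl(|t-\tfrac12|\bigr)\times
\begin{cases}
f_+\cdot(g_+-g_-),&t\downarrow\frac12,\\
(f_+-f_-)\cdot g_-,&t\uparrow\frac12 .
\end{cases}
\]
If $\DD[f,g]=0$, both coefficients vanish, and so does their sum
$f_+\cdot g_+-f_-\cdot g_-$. Hence $E$ is not a finite sum of such products.
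\end{example}

\end{document}
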